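\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{defn}[lem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\title{Privacy from Stability:\\ Optimal Reductions for Every Statistical Task}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The localization method of Feldman, Koren and Talwar (2020) solves convex
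optimization privately by adding Gaussian noise, a few times, to the output of a
stable algorithm. We show that private algorithms for every statistical task can
be obtained in this way.

Suppose that a task over a domain $\cX$ is solved from $n$ samples by a
$(1,\delta_0)$-differentially private (DP) algorithm with $\delta_0\ll 1/n$, or
merely by an algorithm whose output on a typical sample is unaffected by
resampling any one point. Then it is solved by $O(\log\log n)$ rounds of Gaussian
output perturbation, with $(\rho^2/2)$-concentrated DP, from
$O(n\sqrt{\log|\cX|}/\rho)$ samples. It is also solved with pure $\eps$-DP from
$O(n\log|\cX|/\eps)$ samples and, whatever the size of the domain, with
$(\eps,\delta)$-DP from $O(n\log(1/\delta)/\eps)$ samples. As reductions from
stability, all three are optimal up to constant factors. The known general
reduction, which passes through replicability, squares the sample size.

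Thus approximate DP saves at most a factor of $O(\log|\cX|)$ over pure DP at
constant $\eps$. It also follows that every lower bound on private sample
complexity is witnessed by a membership inference attack. The reductions are not
computationally efficient.
\end{abstract}

\section{Introduction}

In a \emph{statistical task}, an algorithm receives i.i.d.\ samples from a
distribution $\cP$ over a domain $\cX$, where $\cP$ belongs to a known class. It
must return, with good probability, an element of a set $\cY$ that is acceptable
for $\cP$. Stochastic convex optimization (SCO), PAC learning, parameter
estimation and hypothesis testing all have this form. We study the number of
samples needed to solve such a task with differential privacy (DP) \cite{DMNS06}.

The oldest way to obtain privacy is output perturbation: compute a statistic that
is stable under the change of one example, and add noise to it
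\cite{DMNS06,CMS11}. For SCO, perturbing a stable solution once gives a suboptimal
rate. Feldman, Koren and Talwar \cite{FKT20} showed that logarithmically many
rounds, each of which localizes the solution further, attain the optimal rate of
\cite{BFTT19}. Their argument reduces private optimization to stable optimization.
It uses convexity both to find stable algorithms and to repair the damage done by
the noise.

We ask whether this reduction reflects a general fact. Does a stable algorithm for
an arbitrary task yield a private one? Can every private algorithm be replaced by
a few rounds of output perturbation? The second question includes a basic question
about the definitions of privacy. Gaussian noise gives concentrated DP, which is
stronger than $(\eps,\delta)$-DP, and pure DP is stronger still. These notions are
separated on particular tasks \cite{HT10,BNS13,BS16}. To our knowledge, the largest
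possible size of such a separation was not known.

Existing general reductions ask for strong forms of stability.
Subsample-and-aggregate \cite{NRS07,ST13}, global stability \cite{BLM20} and
replicability \cite{GKM21,ILPS22} require agreement between runs on essentially
disjoint samples. Propose-test-release \cite{DL09,ST13} requires the output to
survive $\log(1/\delta)/\eps$ adversarial changes. Bun et al.\ \cite{BGH23} convert
any private algorithm with polynomially small $\delta$ into a replicable one, and
use this to decrease $\delta$. Their conversion squares the sample size, and they
prove that any conversion to replicability must do so. Purification by
post-processing \cite{LWMW25} needs $\delta$ to be exponentially small in the
dimension of the output. For the particular task of selection, Leeman and
Manurangsi \cite{LM25} show that Gaussian noise on low-sensitivity queries is
nearly optimal.

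We answer both questions, with a sample size that is linear in $n$. Throughout,
$\cX$ is countable and $\cY$ is finite. For independent $z,z'\sim\cP^n$, let
$z^{(i)}$ denote $z$ with $z_i$ replaced by $z'_i$.

\begin{thm}\label{thm:main}
Let $\A\colon\cX^n\to\cY$ be a randomized algorithm and let
$b=\ln\min\{|\cX|,|\cY|\}$. For all $\rho,\eps\in(0,1]$ and
$\gamma,\delta\in(0,1/2]$ there is an algorithm $\B\colon\cX^N\to\cY$ of each of
the following kinds.
\begin{enumerate}
\item $\B$ consists of $O(1+\log\log(n/\gamma))$ rounds of Gaussian output
perturbation, satisfies $(\alpha,\alpha\rho^2/2)$-RDP for all $\alpha\ge1$, and has
$N=O\big(n\sqrt{b+\ln(1/\gamma)}\,/(\gamma\rho)\big)$.
\item $\B$ is $(\eps,0)$-DP and $N=O\big(n(b+\ln(1/\gamma))/\eps\big)$.
\item $\B$ is $(\eps,\delta)$-DP and $N=O\big(n\ln(1/(\gamma\delta))/\eps\big)$.
\end{enumerate}
In each case,
\[
\TV\big(\B(\cP^N),\A(\cP^n)\big)\le 2\beta+\gamma
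\]
for every $\cP$ and $\beta$ such that one of the following holds:
\begin{itemize}
\item $\A$ is $(1,\beta/n)$-DP; or
\item $\Pr[\A(z)=\A(z^{(1)})=\dots=\A(z^{(n)})]\ge1-\beta$ when all runs use the
same random coins.
\end{itemize}
\end{thm}

Since $\B$ reproduces the output distribution of $\A$, it solves every task that
$\A$ solves, with failure probability larger by at most $2\beta+\gamma$. The
privacy of $\B$ holds on all datasets and needs no assumption on $\A$. In item~2
the overhead is at most proportional to the number of bits in \emph{one} example,
however large the model that $\A$ outputs. The proof has three parts, which we
describe next together with the consequences of the theorem.

\paragraph{Stability amplification:}
We draw $k$ times more data than $\A$ needs and run $\A$ on a random subsample.
Stability implies that, after discarding a small amount of probability mass, no
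example accounts for more than an $O(1/k)$ fraction of the likelihood of any
output. Markov's inequality then controls all sets of examples at once. For any
set of $r$ examples, a constant fraction of the likelihood comes from subsamples
that contain only $O(r/k)$ of them. Consequently, datasets at distance much less
than $k$ have nearly the same likelihoods. Moreover, all datasets within distance
$r$ of a given one can together produce, in effect, only $|\cX|^{O(r/k)}$ outputs.
See Section~\ref{sec:amp}.

\paragraph{Localization:}
Using correlated sampling \cite{KT02,Hol07}, we assign outputs to datasets so that
datasets with different outputs are at distance $\Omega(k)$. A separation of $r$
gives a statistic with sensitivity $1$ and norm $r/2$, whose noisy value reveals
about $\rho^2r^2$ bits of a hash of the output. These bits eliminate all competing
outputs up to distance about $k\rho^2r^2/\log|\cX|$. When
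$k\gg\sqrt{\log|\cX|}/\rho$, the separation therefore grows doubly exponentially,
and soon a single output remains. The phased structure follows \cite{FKT20}, and
identifying a correlated sample by successively longer hashes is familiar from
communication complexity \cite{BR11}. See Section~\ref{sec:loc}.

\paragraph{Pure and approximate DP:}
For items 2 and 3 we weight each output by its largest likelihood on any dataset,
discounted by the distance from that dataset to the input. Envelopes of this kind
are not new. A closely related one proves the extension theorem of Borgs et al.\
\cite{BCSZ18}. Fitzsimons \cite{Fit26} applied a discounted envelope to private
multiplicative weights to answer a question of Nikolov and Ullman \cite{NU21} on
pure DP query release; see also \cite{Zou26}. Our contribution is that, after
subsampling, the envelope of \emph{every} stable algorithm has total mass close to
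one. See Section~\ref{sec:env}.

\paragraph{Applications:}
Section~\ref{sec:app} gives three consequences. First, the second condition in
Theorem~\ref{thm:main} is also necessary, so it characterizes private sample
complexity up to a factor of $O(\log(1/\delta)/\eps)$. Second, if a task cannot be
solved privately, then every algorithm that solves it exposes one of its examples.
Attacks of this type were known for particular tasks
\cite{BUV14,DSSUV15,ADHLR24}, and they are a standard source of privacy lower
bounds. We obtain a converse for all tasks. Third, pure DP-SCO has a $\sqrt d$
dependence on the dimension whenever the examples have short descriptions.

\paragraph{No better reduction:}
In Section~\ref{sec:lower} we show that, for constant $\gamma$, the three sample
bounds are tight up to constant factors. They remain tight up to a factor of
$\log n$ if $\A$ is assumed to be private. In particular, the cost of privacy is
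multiplicative in general, although it is additive for SCO. Unlike the algorithms
of \cite{FKT20}, ours are information-theoretic: they use the output probabilities
of $\A$ and optimize over datasets. We leave efficient versions open.

\section{Preliminaries}

\subsection{Notation}
We assume that $|\cX|,|\cY|\ge2$ and fix a default output $y_0\in\cY$. We write
$\A(y|z)$ for the probability that $\A$ returns $y$ on input $z$, and $\A(\cP^n)$
for its output distribution on $n$ i.i.d.\ samples. Total variation distance is
denoted by $\TV$ and Hamming distance by $\dist$. The distance to the empty set is
infinite. Two datasets are \emph{neighbors} if they are at distance one.

\subsection{(R\'enyi) Differential Privacy}

\begin{defn}[\cite{DMNS06,Mir17}]
An algorithm $\B$ is $(\eps,\delta)$-DP if
$\Pr[\B(S)\in O]\le e^\eps\Pr[\B(S')\in O]+\delta$ for all neighbors $S,S'$ and
all events $O$. It is $(\alpha,\eps)$-RDP if the R\'enyi divergence of order
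$\alpha$ between $\B(S)$ and $\B(S')$ is at most $\eps$ for all neighbors $S,S'$.
\end{defn}

Satisfying $(\alpha,\alpha\rho^2/2)$-RDP for all $\alpha\ge1$ is the same as
$(\rho^2/2)$-concentrated DP in the sense of \cite{BS16}.

\begin{defn}
An algorithm consists of \emph{$R$ rounds of Gaussian output perturbation} with
scales $\sigma_1,\dots,\sigma_R$ if it accesses its input $S$ only as follows. In
round $j$, based on its coins and on earlier answers, it chooses a vector-valued
function $\phi_j$ with $\|\phi_j(U)-\phi_j(U')\|_2\le1$ for all neighbors $U,U'$.
It then receives $\phi_j(S)+\xi_j$, where $\xi_j\sim\cN(0,\sigma_j^2\mathbb I)$.
\end{defn}

\begin{lem}[\cite{BS16,Mir17}]\label{lem:gauss}
Such an algorithm satisfies $(\alpha,\alpha\rho^2/2)$-RDP for all $\alpha\ge1$
whenever $\sum_j\sigma_j^{-2}\le\rho^2$.
\end{lem}

\subsection{Stability}
We work with one notion that covers both hypotheses of Theorem~\ref{thm:main}.

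\begin{defn}\label{def:stable}
For $K\ge1$, an algorithm $\A\colon\cX^n\to\cY$ is \emph{$(K,\beta)$-stable on
$\cP$} if
\[
\E_{z,z'\sim\cP^n}\sum_{y\in\cY}
\min\Big\{\A(y|z),\;K\min_{i\in[n]}\A(y|z^{(i)})\Big\}\ge1-\beta .
\]
\end{defn}

\begin{lem}\label{lem:examples}
An $(\eps_0,\delta_0)$-DP algorithm is $(e^{\eps_0},n\delta_0)$-stable on every
$\cP$. An algorithm that satisfies the second condition of Theorem~\ref{thm:main}
is $(1,\beta)$-stable on $\cP$.
\end{lem}
\begin{proof}
The minimum in Definition~\ref{def:stable} is at least
$\A(y|z)-\sum_i(\A(y|z)-K\A(y|z^{(i)}))_+$. For $K=e^{\eps_0}$, privacy says that
each of the $n$ positive parts has sum at most $\delta_0$ over $y$. This gives the
first claim. For the second, the minimum is at least the probability over the coins
that all $n+1$ runs return $y$.
\end{proof}

Randomly permuting the input of $\A$ does not change $\A(\cP^n)$. It also preserves
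stability: a minimum of averages is at least the average of the minima, and the law
of $(z,z')$ is invariant under a common permutation. We therefore assume from now
on that $\A(y|z)$ depends only on the multiset of entries of $z$.

\section{Stability Amplification by Subsampling}\label{sec:amp}

Fix $\A$, $K\ge1$ and a real parameter $\tau\ge1$, and set
\[
k=\lceil4K\tau\rceil+1,\qquad N=nk\le6Kn\tau .
\]
We view a dataset $S\in\cX^N$ as an array with $n$ rows, whose columns are indexed
by $\mathbb Z_k$. A vector $I\in\mathbb Z_k^n$ selects the subsample
$S_I=(S_{1,I_1},\dots,S_{n,I_n})$. With $I$ uniform and $e_i$ the $i$-th unit
vector, define
\begin{align*}
p_S(y)&=\E_I\,\A(y|S_I),\\
m_S(y,I)&=\frac1{k-1}\sum_{s=1}^{k-1}
\min\Big\{\A(y|S_I),\;K\min_{i\in[n]}\A(y|S_{I+se_i})\Big\},\\
w_S(y)&=\begin{cases}\E_I\,m_S(y,I)&\text{if }\E_I\,m_S(y,I)\ge p_S(y)/2,\\
0&\text{otherwise.}\end{cases}
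\end{align*}
Here $p_S$ is the output distribution of $\A$ on a random subsample, and
$w_S\le p_S$ is the part of it that we keep. Let $\beta_S=1-\sum_yw_S(y)$ be the
discarded mass. It will suffice to imitate $p_S$ up to this mass.

\begin{lem}\label{lem:mass}
If $\A$ is $(K,\beta)$-stable on $\cP$, then $\E_{S\sim\cP^N}\beta_S\le2\beta$.
If in addition $\TV(\B(S),p_S)\le\beta_S+\gamma$ for every $S$, then
$\TV(\B(\cP^N),\A(\cP^n))\le2\beta+\gamma$.
\end{lem}
\begin{proof}
For fixed $I$ and $s\ne0$, the entries $z_i=S_{i,I_i}$ and $z'_i=S_{i,I_i+s}$ are
$2n$ independent samples from $\cP$, and $S_{I+se_i}=z^{(i)}$. Hence
$\E_S\sum_y\E_I\,m_S(y,I)\ge1-\beta$. In both cases of the definition of $w_S$,
\[
p_S(y)-w_S(y)\le2\big(p_S(y)-\E_I\,m_S(y,I)\big).
\]
Summing over $y$ and averaging over $S$ proves the first claim. The second follows
from $\E_Sp_S=\A(\cP^n)$ and the convexity of $\TV$.
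\end{proof}

The next lemma is our main tool. It holds for all datasets, whether or not $\A$ is
stable.

\begin{lem}\label{lem:amp}
For every dataset $S\in\cX^N$:
\begin{enumerate}
\item[(a)] For every dataset $U$ and every $y$,
\[
\Big(1-\frac{\dist(S,U)}{2\tau}\Big)\,w_U(y)\le p_S(y).
\]
\item[(b)] For every integer $t\ge1$,
\[
\sum_{y\in\cY}\;\sup_{U:\,\dist(S,U)\le t\tau}w_U(y)\le e^{2bt}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
Fix $U$ and $y$ with $w_U(y)>0$. Then $w_U(y)=\E_I\,m_U(y,I)$ and
$p_U(y)\le2w_U(y)$. For any position $(i,j)$ of the array,
\begin{align*}
\E_I\big[m_U(y,I)\one\{I_i=j\}\big]
&\le\frac K{k-1}\sum_{s=1}^{k-1}\E_I\big[\A(y|U_{I+se_i})\one\{I_i=j\}\big]\\
&=\frac K{k-1}\,\E_I\big[\A(y|U_I)\one\{I_i\ne j\}\big]
\le\frac{p_U(y)}{4\tau}\le\frac{w_U(y)}{2\tau}.
\end{align*}
Let $r=\dist(S,U)$ and $J(I)=\dist(S_I,U_I)$. Summing over the $r$ positions where
$S$ and $U$ differ gives $\E_I[m_U(y,I)J(I)]\le r\,w_U(y)/(2\tau)$. Now split
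$\E_I\,m_U(y,I)$ according to whether $J(I)<t$. Using $m_U(y,I)\le\A(y|U_I)$ on
the first part and $\one\{J\ge t\}\le J/t$ on the second, we get
\begin{equation}\label{eq:markov}
\Big(1-\frac r{2t\tau}\Big)w_U(y)\le\E_I\big[\A(y|U_I)\one\{J(I)<t\}\big].
\end{equation}
For $t=1$ the indicator forces $U_I=S_I$, and (a) follows.

The sum in (b) is at most $|\cY|$, which proves (b) when $b=\ln|\cY|$. Otherwise
$\cX$ is finite and $b=\ln|\cX|$. Let $V_I$ be the collection of multisets that can
be obtained from $S_I$ by at most $t-1$ replacements. A replacement is specified by
the value removed and the value inserted, which may be equal. Thus
$|V_I|\le|\cX|^{2(t-1)}$. For $r\le t\tau$, inequality \eqref{eq:markov} gives
\[
w_U(y)\le2\,\E_I\sum_{z\in V_I}\A(y|z).
\]
The right-hand side does not depend on $U$, and its sum over $y$ is at most
$2|\cX|^{2(t-1)}\le e^{2bt}$.
\end{proof}

\section{A Localization-Based Reduction}\label{sec:loc}

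In this section we prove item~1 of Theorem~\ref{thm:main}. We first use random coins
to turn the weights $w_S$ into a labeling of datasets. We then recover the label of
the input by output perturbation.

\subsection{A Separated Labeling}

Let $\theta\le1/2$ be the reciprocal of an integer. Draw an infinite sequence of
independent pairs $(y_\ell,u_\ell)$, $\ell\ge1$, uniformly from $\cY\times(0,1]$.
For a dataset $U$, let $\ell(U)$ be the first index $\ell$ with
$u_\ell\le p_U(y_\ell)$. We call $U$ \emph{labeled} if
\[
\ell(U)\le|\cY|/\theta
\qquad\text{and}\qquad
u_{\ell(U)}\le(1-\theta)\,w_U(y_{\ell(U)}).
\]
In that case its \emph{label} is $h(U)=y_{\ell(U)}$. A set of labeled datasets is
\emph{$r$-separated} if any two of its members with different labels are at distance
more than $r$.

\begin{lem}\label{lem:label}
The set of all labeled datasets is always $(2\theta\tau)$-separated. Further, for
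every fixed $S$:
\begin{enumerate}
\item[(a)] $y_{\ell(S)}$ has distribution $p_S$, and $S$ is labeled with probability
at least $1-\beta_S-2\theta$.
\item[(b)] For every integer $t\ge1$, the expected number of distinct labels of
datasets within distance $t\tau$ of $S$ is at most $e^{2bt}/\theta$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $U,U'$ be labeled, with $\dist(U,U')\le2\theta\tau$. By Lemma~\ref{lem:amp}(a),
\[
u_{\ell(U)}\le(1-\theta)w_U(y_{\ell(U)})\le p_{U'}(y_{\ell(U)}).
\]
Hence $\ell(U')\le\ell(U)$. By symmetry the two indices are equal, and so are the
labels.

For (a), each pair satisfies $u_\ell\le p_S(y_\ell)$ with probability $1/|\cY|$.
The first pair that does so is uniform on $\{(y,u):u\le p_S(y)\}$. Its first
coordinate therefore has distribution $p_S$. Since $w_S\le p_S$, it meets the
second labeling condition with probability $(1-\theta)(1-\beta_S)$. The first
condition fails with probability
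$(1-1/|\cY|)^{|\cY|/\theta}\le e^{-1/\theta}\le\theta$.

For (b), every label in question equals $y_\ell$ for some $\ell\le|\cY|/\theta$
with $u_\ell\le\sup_{U:\dist(S,U)\le t\tau}w_U(y_\ell)$. By
Lemma~\ref{lem:amp}(b), a given index has this property with probability at most
$e^{2bt}/|\cY|$.
\end{proof}

\subsection{Iterative Localization}

Given $\rho$ and $\gamma$, set
\begin{equation}\label{eq:params}
\theta=\frac1{\lceil4/\gamma\rceil},\qquad
\Lambda=1+2b+3\ln\frac1\theta,\qquad
r_0=\frac{\sqrt{128\Lambda}}\rho,\qquad
\tau=\frac{r_0}{2\theta}.
\end{equation}
For $j\ge0$, let $t_j=2^{2^j+j-1}$ and $r_j=t_jr_0$. Note that $t_0=1$ and
$t_j=8t_{j-1}^2/2^j$. Let $R$ be the least $j\ge1$ with $r_j\ge N$.
Algorithm~\ref{alg:loc} maintains a set $C_j$ of candidates for the input, and each
phase makes this set better separated.

\begin{algorithm}[htb]
\caption{Localization by hashing}\label{alg:loc}
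\begin{algorithmic}[1]
\REQUIRE Dataset $S\in\cX^N$, parameters as in \eqref{eq:params}.
\STATE Draw the labeling $h$, and let $C_0$ be the set of all labeled datasets.
\FOR{$j=1,\dots,R$}
\STATE Set $H_j=\lceil2^je^{2bt_j}/\theta^2\rceil$ and draw a uniformly random
function $g_j\colon\cY\to[H_j]$.
\STATE With $C_{j-1}^y=\{U\in C_{j-1}:h(U)=y\}$, define
$\phi_j\colon\cX^N\to\R^{H_j}$ by
\[
\phi_j(U)=\sum_{y\in\cY}\Big(\frac{r_{j-1}}2-\dist(U,C_{j-1}^y)\Big)_+\,e_{g_j(y)}.
\]
\STATE Let $c_j$ be the index of the largest coordinate of $\phi_j(S)+\xi_j$, where
$\xi_j\sim\cN(0,\sigma_j^2\mathbb I)$ and $\sigma_j^2=2^j/\rho^2$.
\STATE Let $C'_j=\{U\in C_{j-1}:g_j(h(U))=c_j\}$.
\STATE Let $C_j$ consist of those $U\in C'_j$ for which every member of $C'_j$
within distance $r_j$ of $U$ has label $h(U)$.
\ENDFOR
\RETURN the common label of the members of $C_R$, or $y_0$ if $C_R$ is empty.
\end{algorithmic}
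\end{algorithm}

The set $C_j$ is $r_j$-separated. For $j=0$ this is Lemma~\ref{lem:label}, and for
$j\ge1$ it holds by construction. Since $r_R\ge N$, all members of $C_R$ do have
the same label.

\begin{thm}\label{thm:loc}
Let $\rho\in(0,1]$ and $\gamma\in(0,1/2]$. Algorithm~\ref{alg:loc} consists of
$R\le\lceil\log_2\log_2(3Kn/\theta)\rceil$ rounds of Gaussian output perturbation,
satisfies $(\alpha,\alpha\rho^2/2)$-RDP for all $\alpha\ge1$, and uses
\[
N=O\Big(\frac{Kn\sqrt{b+\ln(1/\gamma)}}{\gamma\rho}\Big)
\]
samples. If $\A$ is $(K,\beta)$-stable on $\cP$, then its output distribution on
$\cP^N$ is within total variation distance $2\beta+\gamma$ of $\A(\cP^n)$.
\end{thm}

We start with the analysis of a single phase.

\begin{lem}\label{lem:phase}
The function $\phi_j$ always has $L_2$-sensitivity at most $1$. For every input $S$,
\[
\Pr[S\in C_{j-1}\setminus C_j]\le2\theta\cdot2^{-j}.
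\]
\end{lem}
\begin{proof}
Write $r=r_{j-1}$, and let $a_y(U)=(r/2-\dist(U,C_{j-1}^y))_+$. Each $a_y$ changes
by at most $1$ between neighbors. Since $C_{j-1}$ is $r$-separated, at most one of
the values $a_y(U)$ is positive for a given $U$. It remains to consider neighbors
$U,U'$ with $a_y(U)>0$ and $a_{y'}(U')>0$ for some $y\ne y'$. Separation gives
\[
r<\dist(U,C_{j-1}^y)+1+\dist(U',C_{j-1}^{y'}),
\]
and so $\|\phi_j(U)-\phi_j(U')\|_2\le a_y(U)+a_{y'}(U')<1$.

Now suppose that $S\in C_{j-1}$. Then $\phi_j(S)=(r/2)\,e_{g_j(h(S))}$, and $S$ can
be removed in two ways. The first is that $c_j\ne g_j(h(S))$. The difference of two
coordinates of $\xi_j$ has variance $2\sigma_j^2$. A given wrong coordinate
therefore beats the right one with probability at most
\[
\exp\Big(-\frac{r^2}{16\sigma_j^2}\Big)
=\exp\Big(-\frac{8\Lambda t_{j-1}^2}{2^j}\Big)=e^{-\Lambda t_j}.
\]
We have $H_j\le2^{j+1}e^{2bt_j}/\theta^2$ and $t_j\ge2j+1$. A union bound shows that
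the first event has probability at most
\[
H_je^{-\Lambda t_j}\le2^{j+1}e^{-t_j}\theta^{3t_j-2}\le\theta2^{-j}.
\]
The second way is that some label other than $h(S)$ occurs within distance $r_j$ of
$S$ and has the same value under $g_j$ as $h(S)$. The function $g_j$ is independent
of $h$, and $r_j\le t_j\tau$. By Lemma~\ref{lem:label}(b), this event has probability
at most $e^{2bt_j}/(\theta H_j)\le\theta2^{-j}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loc}]
The set $C_{j-1}$ and the function $\phi_j$ are determined by the coins and by
$c_1,\dots,c_{j-1}$. The input is thus accessed only through the values
$\phi_j(S)+\xi_j$. Since $\sum_j\sigma_j^{-2}\le\rho^2$, privacy follows from
Lemmas~\ref{lem:phase} and~\ref{lem:gauss}. The bounds on $N$ and $R$ follow from
$N\le6Kn\tau=(3Kn/\theta)r_0$ and from $t_j\ge2^{2^j}$ for $j\ge1$.

By Lemmas~\ref{lem:label}(a) and~\ref{lem:phase}, the input $S$ belongs to $C_R$
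except with probability
\[
\beta_S+2\theta+\sum_{j\ge1}2\theta\cdot2^{-j}=\beta_S+4\theta\le\beta_S+\gamma.
\]
When it does, the output is $y_{\ell(S)}$, a random variable with distribution
$p_S$. Lemma~\ref{lem:mass} completes the proof.
\end{proof}

\section{Pure and Approximate DP via an Envelope}\label{sec:env}

Items 2 and 3 of Theorem~\ref{thm:main} come from one algorithm with two settings
of its parameters.

\begin{algorithm}[htb]
\caption{Envelope sampling}\label{alg:env}
\begin{algorithmic}[1]
\REQUIRE Dataset $S\in\cX^N$, rate $\lambda$, radius $r_{\max}$, accuracy $\gamma$.
\STATE For every $y\in\cY$, set
\[
q_S(y)=\frac\gamma2\,\one\{y=y_0\}
+\sup_{U:\,\dist(S,U)\le r_{\max}}e^{-\lambda\,\dist(S,U)}\,w_U(y).
\]
\RETURN $y$ with probability $q_S(y)/Z_S$, where $Z_S=\sum_yq_S(y)$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:env}
Let $\eps\in(0,1]$, $\gamma,\delta\in(0,1/2]$ and $\lambda=\eps/2$.
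\begin{enumerate}
\item[(a)] With $\tau=(4b+\ln(3/\gamma))/\lambda$ and $r_{\max}=N$,
Algorithm~\ref{alg:env} is $(\eps,0)$-DP.
\item[(b)] With $\tau=\ln(20/(\gamma\delta))/\lambda$ and
$r_{\max}=\lfloor\tau\rfloor$, it is $(\eps,\delta)$-DP.
\end{enumerate}
In both cases $N\le6Kn\tau$. If $\A$ is $(K,\beta)$-stable on $\cP$, then the
output distribution on $\cP^N$ is within total variation distance $2\beta+\gamma$
of $\A(\cP^n)$.
\end{thm}
\begin{proof}
Denote the algorithm by $\B$. We begin with privacy, so let $S,S'$ be neighbors.
In case (a), the triangle inequality gives $q_S\le e^\lambda q_{S'}$ and
$Z_{S'}\le e^\lambda Z_S$. Hence $\B$ is $(2\lambda,0)$-DP.

In case (b), every $U$ with $\dist(S,U)<r_{\max}$ also appears in the supremum for
$S'$. If $\dist(S,U)=r_{\max}\le\tau$, then $w_U\le2p_S$ by
Lemma~\ref{lem:amp}(a). Therefore
\[
q_S\le e^\lambda q_{S'}+\zeta p_S,\qquad\text{where }
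\zeta=2e^{-\lambda r_{\max}}\le2e^{1/2}\cdot\frac{\gamma\delta}{20}
\le\frac{\gamma\delta}6 .
\]
Since $Z_S\ge\gamma/2$, we have $\zeta/Z_S\le\delta/3$. Exchanging $S$ and $S'$
and summing over $y$ gives $Z_{S'}/Z_S\le e^\lambda+\delta/3$. As $e^\lambda<2$,
every event $O$ satisfies
\[
\Pr[\B(S)\in O]\le e^\lambda\Big(e^\lambda+\frac\delta3\Big)\Pr[\B(S')\in O]
+\frac\delta3\le e^\eps\Pr[\B(S')\in O]+\delta .
\]

For utility we bound $Z_S$ from above. In both cases $\lambda\tau\ge1$. So for
$r\le\tau$ we have $e^{-\lambda r}\le e^{-r/\tau}\le1-r/(2\tau)$. By
Lemma~\ref{lem:amp}(a), the supremum over datasets within distance $\tau$ is at
most $p_S(y)$, and it contributes at most $1$ to $Z_S$.

More distant datasets occur only in case (a). Group them by the integer $t\ge1$
with $t\tau<\dist(S,U)\le(t+1)\tau$. By Lemma~\ref{lem:amp}(b), they contribute at
most
\[
\sum_{t\ge1}e^{-\lambda\tau t}\,e^{2b(t+1)}
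\le\sum_{t\ge1}e^{-(\lambda\tau-4b)t}
=\sum_{t\ge1}\Big(\frac\gamma3\Big)^t\le\frac\gamma2 .
\]
Thus $Z_S\le1+\gamma$. Taking $U=S$ shows that $q_S\ge w_S$, so both $q_S/Z_S$ and
$p_S$ are at least $w_S/(1+\gamma)$ pointwise. It follows that
\[
\TV(\B(S),p_S)\le1-\frac{1-\beta_S}{1+\gamma}\le\beta_S+\gamma,
\]
and Lemma~\ref{lem:mass} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:examples}, either hypothesis implies that $\A$ is
$(e,\beta)$-stable on $\cP$. Apply Theorems~\ref{thm:loc} and~\ref{thm:env} with
$K=e$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Stability Is Necessary for Privacy}

Theorem~\ref{thm:main} turns an algorithm whose output typically survives the
resampling of any one point into a private algorithm. The reverse direction costs
only a constant factor. For replicability, the corresponding cost is quadratic
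\cite{BGH23}.

\begin{cor}\label{cor:converse}
Let $\A\colon\cX^n\to\cY$ be $(1,\beta/n)$-DP and let $\gamma\in(0,1/2]$. There is
an algorithm $\B$ on $N=O(n/\gamma)$ samples such that
$\TV(\B(\cP^N),\A(\cP^n))\le2\beta+\gamma$ for every $\cP$. Moreover, with
probability at least $1-2\beta-\gamma$ over $S\sim\cP^N$ and the coins, $\B$ returns
the same output on $S$ and on all of its neighbors.
\end{cor}
\begin{proof}
Use Lemma~\ref{lem:label} with $K=e$, $\theta=1/\lceil2/\gamma\rceil$ and
$\tau=1/\theta$, so that the labeled datasets are $2$-separated. Let $\B(U)$ be the
label of any labeled dataset within distance $1$ of $U$, or $y_0$ if there is none.
This is well defined by separation. If $S$ is labeled, then $\B$ returns
$y_{\ell(S)}$ on $S$ and on all of its neighbors. Both claims now follow from
Lemmas~\ref{lem:label}(a) and~\ref{lem:mass}.
\end{proof}

\subsection{Every Lower Bound Is Witnessed by an Attack}

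Consider the following membership game, taken from \cite{SZ20}. We draw $n$ pairs
of samples from $\cP$, select one member of each pair uniformly at random, and run
$\A$ on the selected samples. An observer sees the pairs and the output. Call a
sample \emph{$\eta$-exposed} if the observer's posterior probability that it was
selected exceeds $1-\eta$. An observer who accuses an exposed sample, whenever there
is one, is wrong in less than an $\eta$ fraction of its accusations.

\begin{cor}\label{cor:trace}
There is a universal constant $c>0$ such that the following holds for all
$\eps\in(0,1]$ and $\delta,\eta\in(0,1/2]$. Suppose that no $(\eps,\delta)$-DP
algorithm solves a given task from $N$ samples with probability $2/3$. Let $\A$ be
any algorithm that solves it with probability $9/10$ from
$n\le c\,\eta\eps N/\ln(1/\delta)$ samples. Then, for some distribution $\cP$ of the
task, there is an $\eta$-exposed sample with probability more than $1/10$.
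\end{cor}
\begin{proof}
Let $\A_2\colon\cX^{2n}\to\cY$ make the selection and then run $\A$, so that
$\A_2(\cP^{2n})=\A(\cP^n)$. Suppose that no sample is exposed given the input $z$
and the output $y$. Then for every position $i\in[2n]$,
\[
\eta\,\A_2(y|z)\le\Pr[\text{the output is $y$ and $i$ is not selected}\mid z]
\le\A_2(y|z^{(i)}).
\]
The last step holds because the middle term does not depend on $z_i$. If the
conclusion fails, then $\A_2$ is therefore $(1/\eta,1/10)$-stable on every
distribution of the task. Theorem~\ref{thm:env}(b) with $\gamma=1/30$ gives an
$(\eps,\delta)$-DP algorithm with failure probability at most
$\frac1{10}+\frac2{10}+\frac1{30}=\frac13$. It uses
$O(n\ln(1/\delta)/(\eta\eps))$ samples, which is at most $N$ for small enough $c$.
This is a contradiction.
\end{proof}

\subsection{Convex Optimization with Pure DP}

Under pure DP, the privacy term for convex loss minimization is $d/(\eps N)$ in the
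worst case \cite{BST14}. The examples in that lower bound have $d$ bits each. When
the examples are much shorter than the model, the dependence on $d$ is the same as
under approximate DP.

\begin{cor}\label{cor:sco}
Let $\cX$ be finite, let $\cK\subseteq\R^d$ be a compact convex set of diameter $D$,
and let $f(\cdot,x)$ be convex and $L$-Lipschitz on $\cK$ for every $x\in\cX$. For
every $\eps\in(0,1]$ there is an $(\eps,0)$-DP algorithm on $N\ge2$ samples whose
expected excess population loss is
\[
O\bigg(DL\Big(\sqrt{\frac{\ln(N|\cX|)}{\eps N}}
+\frac{\ln(N|\cX|)\sqrt{d\ln N}}{\eps N}\Big)\bigg).
\]
\end{cor}
\begin{proof}
For $n\ge2$ there is a $(1,n^{-2})$-DP algorithm on $n$ samples with expected excess
population loss $O(DL(1/\sqrt n+\sqrt{d\ln n}/n))$ \cite{BFTT19,FKT20}. Round its
output to a finite $(D/n)$-net of $\cK$, and apply item~2 of Theorem~\ref{thm:main}
with $\beta=\gamma=1/n$. The excess loss is always at most $DL$, so these two steps
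add at most $4DL/n$ to its expectation. We may take
$n=\lfloor c\,\eps N/\ln(N|\cX|)\rfloor$ for a small constant $c$. If this is less
than $2$, the claimed bound is trivial.
\end{proof}

\section{No Better Reduction Is Possible}\label{sec:lower}

A standard packing argument \cite{HT10,BS16}, applied to the task of finding a rare
value, matches all three upper bounds. Let $\cX=\{0,1,\dots,M\}$, $\cY=[M]$ and
$n\ge20$, with $M\ge5$. For $x\in[M]$, let $\cP_x$ put mass $10/n$ on $x$ and the
rest on $0$. The task is to return $x$.

\begin{thm}\label{thm:lower}
This task is solved from $n$ samples with probability $0.999$ by a deterministic
algorithm that satisfies the second condition of Theorem~\ref{thm:main} with
$\beta=0.001$. Let $\B$ solve it from $N$ samples with probability $3/4$.
\begin{enumerate}
\item[(a)] If $\B$ is $(\alpha,\alpha\rho^2/2)$-RDP for all $\alpha\ge1$, then
$N\ge\frac n{40\rho}\sqrt{\ln(M/4)}$.
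\item[(b)] If $\B$ is $(\eps,\delta)$-DP, then
$N\ge\frac n{40\eps}\ln\big(\frac14\min\{M,\eps/\delta\}\big)$, where
$\eps/0=\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
The deterministic algorithm returns the first nonzero sample, or $1$ if there is
none. If $z$ has at least two nonzero entries, then it returns $x$ on $z$ and on
every $z^{(i)}$. The probability of having fewer is
\[
(1-10/n)^n+10(1-10/n)^{n-1}\le21e^{-10}<0.001 .
\]

Let $S_0$ be the all-zero dataset of size $N$, and choose $x$ with
$\Pr[\B(S_0)=x]\le1/M$. By Markov's inequality, a sample from $\cP_x^N$ is within
distance $r=40N/n$ of $S_0$ with probability at least $3/4$. So some $S$ with
$\dist(S,S_0)\le r$ has $\Pr[\B(S)=x]\ge1/2$.

In case (a), group privacy for concentrated DP \cite{BS16} bounds the
Kullback--Leibler divergence of $\B(S)$ from $\B(S_0)$ by $\rho^2r^2/2$. Considering
the event that the output is $x$ shows that this divergence is at least
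$\frac12\ln M-\ln2$. Hence $\rho r\ge\sqrt{\ln(M/4)}$.

In case (b), applying the definition of privacy along a path from $S_0$ to $S$ gives
\[
\frac12\le\frac{e^{\eps r}}M+\delta\,\frac{e^{\eps r}-1}{e^\eps-1}
\le e^{\eps r}\Big(\frac1M+\frac\delta\eps\Big).
\]
Hence $\eps r\ge\ln\big(\frac14\min\{M,\eps/\delta\}\big)$.
\end{proof}

For constant $\gamma\le1/5$, part (a) matches item~1 of Theorem~\ref{thm:main}.
Part (b) matches item~2 when $\delta=0$, and item~3 when $\delta\le\eps^2/16$ and
$M\ge1/\delta$. If the mass of $x$ is raised to $C\ln(n)/n$ for a large constant
$C$, then the task is solved from $n$ samples by the $(1,n^{-2})$-DP stability-based
histogram (see \cite{Vad17}). The same proof then shows that the reductions from
private algorithms are tight up to a factor of $O(\log n)$.

Finally, the requirement that stability hold for all $n$ positions simultaneously
cannot be dropped. The algorithm that returns a uniformly random one of its samples
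is $(0,1/n)$-DP, and only one position affects its output. Yet reproducing its
output distribution from $N$ samples, to small constant error and with
$(1,o(1/N))$-DP, requires $N=\Omega(|\cX|)$ \cite{RSSS21}.

\begin{thebibliography}{ADHLR24}\small

\bibitem[ADHLR24]{ADHLR24}
I.~Attias, G.~K. Dziugaite, M.~Haghifam, R.~Livni, and D.~M. Roy.
Information complexity of stochastic convex optimization: Applications to
generalization, memorization, and tracing. In \emph{ICML}, 2024.

\bibitem[BCSZ18]{BCSZ18}
C.~Borgs, J.~Chayes, A.~Smith, and I.~Zadik.
Private algorithms can always be extended. arXiv:1810.12518, 2018.

\bibitem[BFTT19]{BFTT19}
R.~Bassily, V.~Feldman, K.~Talwar, and A.~Thakurta.
Private stochastic convex optimization with optimal rates. In \emph{NeurIPS}, 2019.

\bibitem[BGH+23]{BGH23}
M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar,
and J.~Sorrell. Stability is stable: Connections between replicability, privacy, and
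adaptive generalization. In \emph{STOC}, 2023.

\bibitem[BLM20]{BLM20}
M.~Bun, R.~Livni, and S.~Moran.
An equivalence between private classification and online prediction.
In \emph{FOCS}, 2020.

\bibitem[BNS13]{BNS13}
A.~Beimel, K.~Nissim, and U.~Stemmer.
Private learning and sanitization: Pure vs.\ approximate differential privacy.
In \emph{APPROX-RANDOM}, 2013.

\bibitem[BR11]{BR11}
M.~Braverman and A.~Rao.
Information equals amortized communication. In \emph{FOCS}, 2011.

\bibitem[BS16]{BS16}
M.~Bun and T.~Steinke.
Concentrated differential privacy: Simplifications, extensions, and lower bounds.
In \emph{TCC}, 2016.

\bibitem[BST14]{BST14}
R.~Bassily, A.~Smith, and A.~Thakurta.
Private empirical risk minimization: Efficient algorithms and tight error bounds.
In \emph{FOCS}, 2014.

\bibitem[BUV14]{BUV14}
M.~Bun, J.~Ullman, and S.~Vadhan.
Fingerprinting codes and the price of approximate differential privacy.
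In \emph{STOC}, 2014.

\bibitem[CMS11]{CMS11}
K.~Chaudhuri, C.~Monteleoni, and A.~D. Sarwate.
Differentially private empirical risk minimization. \emph{JMLR}, 12:1069--1109, 2011.

\bibitem[DL09]{DL09}
C.~Dwork and J.~Lei.
Differential privacy and robust statistics. In \emph{STOC}, 2009.

\bibitem[DMNS06]{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[DSSUV15]{DSSUV15}
C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, and S.~Vadhan.
Robust traceability from trace amounts. In \emph{FOCS}, 2015.

\bibitem[Fit26]{Fit26}
J.~Fitzsimons.
Pure-DP statistical query release at the conjectured square-root rate.
Preprint, 2026. (Cited from memory, for attribution only.)

\bibitem[FKT20]{FKT20}
V.~Feldman, T.~Koren, and K.~Talwar.
Private stochastic convex optimization: Optimal rates in linear time.
In \emph{STOC}, 2020. arXiv:2005.04763.

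\bibitem[GKM21]{GKM21}
B.~Ghazi, R.~Kumar, and P.~Manurangsi.
User-level differentially private learning via correlated sampling.
In \emph{NeurIPS}, 2021.

\bibitem[Hol07]{Hol07}
T.~Holenstein.
Parallel repetition: Simplifications and the no-signaling case. In \emph{STOC}, 2007.

\bibitem[HT10]{HT10}
M.~Hardt and K.~Talwar.
On the geometry of differential privacy. In \emph{STOC}, 2010.

\bibitem[ILPS22]{ILPS22}
R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell.
Reproducibility in learning. In \emph{STOC}, 2022.

\bibitem[KT02]{KT02}
J.~Kleinberg and \'E.~Tardos.
Approximation algorithms for classification problems with pairwise relationships:
Metric labeling and Markov random fields. \emph{J.~ACM}, 49(5):616--639, 2002.

\bibitem[LM25]{LM25}
E.~Leeman and P.~Manurangsi.
Nearly-optimal private selection via Gaussian mechanism. Preprint, 2025.

\bibitem[LWMW25]{LWMW25}
Y.~Lin, E.~Wang, Y.-A. Ma, and Y.-X. Wang.
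Purifying approximate differential privacy with randomized post-processing.
Preprint, 2025.

\bibitem[Mir17]{Mir17}
I.~Mironov. R\'enyi differential privacy. In \emph{CSF}, 2017.

\bibitem[NRS07]{NRS07}
K.~Nissim, S.~Raskhodnikova, and A.~Smith.
Smooth sensitivity and sampling in private data analysis. In \emph{STOC}, 2007.

\bibitem[NU21]{NU21}
A.~Nikolov and J.~Ullman.
Open problem: Optimal query release for pure differential privacy.
DifferentialPrivacy.org, 2021.

\bibitem[RSSS21]{RSSS21}
S.~Raskhodnikova, S.~Sivakumar, A.~Smith, and M.~Swanberg.
Differentially private sampling from distributions. In \emph{NeurIPS}, 2021.

\bibitem[ST13]{ST13}
A.~Smith and A.~Thakurta.
Differentially private feature selection via stability arguments, and the robustness
of the Lasso. In \emph{COLT}, 2013.

\bibitem[SZ20]{SZ20}
T.~Steinke and L.~Zakynthinou.
Reasoning about generalization via conditional mutual information.
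In \emph{COLT}, 2020.

\bibitem[Vad17]{Vad17}
S.~Vadhan. The complexity of differential privacy.
In \emph{Tutorials on the Foundations of Cryptography}. Springer, 2017.

\bibitem[Zou26]{Zou26}
Z.~Zou. Pure differentially private query release via Laplace input smoothing.
arXiv:2611.04721, 2026.

\end{thebibliography}
\end{document}
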